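# Tennis-Racket Orbits for Spacecraft with Misaligned Stuck Thrusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spacecraft that cannot cancel the force of a stuck thruster can stay near a setpoint by spinning on a small circle. The existing guarantee needs an available force along a principal axis of inertia. We ask what accuracy is possible without this alignment, for a rigid body in free space with distinct moments of inertia and bounded three-axis torque. If no available force lies in a principal plane, all motions with convergent angular velocity share a positive error floor. Periodic tennis-racket flips remove the floor. At spin $\Omega$, the error can be made $O(\Omega^{-2}\ln^2\Omega)$, and $O(\Omega^{-2})$ if the force along the intermediate axis can be varied at zero torque. The logarithm is unavoidable in general: for a constant force outside the principal planes, we find the optimal error asymptotically, including its constant. For misaligned force sets that are available at zero torque, we also find the crossover between the two rates as the throttle range shrinks.

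## I. Introduction

A thruster that sticks open can leave a spacecraft without any equilibrium. Whether the vehicle can still wait for servicing or keep clear of its neighbors then depends on how tightly its motion can be confined.

Attitude control with few thrusters is a classical subject [1], and Model Predictive Control (MPC) has been used to recover both position and attitude after failures [2]. Recent work plans motions in anticipation of failures [3] or optimizes the thruster layout against them [4]. The drift caused by constant body-fixed forces has been computed for symmetric and nearly symmetric spinning bodies [5].

The closest work is that of Stöckner, Roque, Charitidou and Dimarogonas [6], which builds on spinning flight of damaged quadcopters [7]. Their MPC drives the angular velocity to a constant, so that a residual force $f$ carries the spacecraft around a circle of radius $\|f\|/(m\|\omega\|^2)$. They assume that $(f,0)$ is interior to the wrench set and that $f$ is parallel to a principal axis. A failure, however, need not respect the principal axes.

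In this work we ask what misalignment costs. For a triaxial body with three-axis torque, it can impose an error floor on every steady spin, but a tumbling motion always removes that floor. Under the interior condition of [6] alone, tumbling recovers the inverse-square dependence on spin. If instead the force is a constant $f$ with $f_1f_2f_3\neq0$, the least error of any control at spin $\Omega\to\infty$ is

$$
r^*(\Omega)\sim \frac{|f_2|}{2m}\,\frac{j_1j_3}{(j_2-j_1)(j_3-j_2)}\,\frac{\ln^2\Omega}{\Omega^2},\tag{1}
$$

where $j_1<j_2<j_3$ are the moments of inertia. The leading term involves only the force along the intermediate axis, and it does not depend on the torque bound.

The motions attaining (1) use the tennis-racket effect. Its free dynamics, including the logarithmic time between flips, are well known [8], [9]. We also use the rotation accumulated over one tumbling period [10], and the fact that a nontrivial rotation per period prevents drift across its axis [11]. To our knowledge, the use of flips to confine a thrusting body and the matching lower bound are new.

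*Notation.* The standard basis is $e_1,e_2,e_3$, and $a^\times b=a\times b$. The closed ball of radius $r$ about the origin is $B_r$. We write $a\sim b$ if $a/b\to1$. The *principal planes* are $\{f_i=0\}$, $i=1,2,3$. Units are fixed throughout.

## II. Background

We use the continuous-time model of [6],

$$
m\ddot p=Rf,\qquad \dot R=R\omega^\times,\qquad J\dot\omega=J\omega\times\omega+\tau,\qquad (f,\tau)\in\mathcal U.\tag{2}
$$

Here $p$ is the center of mass, $R\in SO(3)$ maps body to inertial coordinates, and inputs are measurable. The set $\mathcal U\subset\mathbb R^6$ contains the wrenches available after the failures, and is a polytope for stuck thrusters. We take $J=\mathrm{diag}(j_1,j_2,j_3)$ with $0<j_1<j_2<j_3$. If two moments coincide, every force is orthogonal to some principal axis, and circles suffice.

Let $\mathcal F$ and $\mathcal T$ be the projections of $\mathcal U$ onto forces and torques, and let $\mathcal F_0=\{f:(f,0)\in\mathcal U\}$. The following is assumed throughout.

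**Assumption 1.** The set $\mathcal U$ is compact and convex, $0\in\mathrm{Int}(\mathcal T)$, and $\mathcal F_0\ne\{0\}$.

This is weaker than [6, Asm. 1], since it requires neither alignment nor an interior point of $\mathcal U$. Fix $\kappa\ge1$ with $\mathcal U\subset B_\kappa$ and $B_{1/\kappa}\subset\mathcal T$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $m$, $J$ and $\kappa$.

Define the *spin* as $\sigma=\|J\omega\|/j_2$. It equals $\|\omega\|$ for rotation about the intermediate axis.

**Problem 1.** Determine $r^*(\Omega)$, the infimum of $\limsup_{t\to\infty}\|p(t)\|$ over all solutions of (2) with $\sigma(t)\le\Omega$ for all large $t$.

By the next elementary lemma, prescribing the initial state does not change $r^*$.

**Lemma 1.** System (2) can be steered between any two states in finite time.

## III. Control Design

We first pass to coordinates adapted to the intermediate axis, and then define the tumbling motions that replace the circle.

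### A. Scaled Dynamics

Set

$$
\alpha=\sqrt{j_2/j_1-1},\quad \beta=\sqrt{1-j_2/j_3},\quad \lambda=\alpha\beta,\quad b_\pm=\frac{\beta e_1\pm\alpha e_3}{\sqrt{\alpha^2+\beta^2}},
$$

and $K=j_2J^{-1}-I=\mathrm{diag}(\alpha^2,0,-\beta^2)$. For a constant $\sigma_0>0$, introduce

$$
s=\sigma_0(t-t_0),\quad q=m\sigma_0^2p,\quad w=\frac{J\omega}{j_2\sigma_0},\quad \nu=\frac{\tau}{j_2\sigma_0^2}.
$$

With primes denoting $d/ds$, (2) gives

$$
q''=Rf,\qquad R'=R(w+Kw)^\times,\qquad w'=w\times Kw+\nu,\qquad (Rw)'=R\nu.\tag{3}
$$

Write $w=xb_-+yb_++w_2e_2$, and decompose $\nu$ in the same basis. Then

$$
x'=\lambda w_2x+\nu_x,\qquad y'=-\lambda w_2y+\nu_y,\qquad w_2'=\lambda(y^2-x^2)+\nu_2.\tag{4}
$$

These equations keep their form if either of $b_\pm$ is replaced by its negative. Free motion conserves $xy$, and the separatrix is $xy=0$.

For a compact convex force set $\mathcal G$, let $[\bar f-\rho,\bar f+\rho]$ be the range of $f_2$ on $\mathcal G$. We call $\rho$ the *throttle range*, and define the *misalignment*

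$$
\gamma=\tfrac12\min_{f,\tilde f\in\mathcal G}\Big|\,|b_-\cdot f|-|b_+\cdot\tilde f|\,\Big|.\tag{5}
$$

For a single force, $\gamma=\min\{\beta|f_1|,\alpha|f_3|\}/\sqrt{\alpha^2+\beta^2}$.

### B. Tumbling Loops

Let $c_0=b_-\cdot b_+\in(-1,1)$. For $0<E\le1/8$, put $k=\sqrt{1-2(1+c_0)E}$ and define the unit vector $W(\varphi,E)$ by

$$
w_2=k\sin\varphi,\qquad y-x=k\cos\varphi,\qquad x+y=\sqrt{k^2\cos^2\varphi+4E}.\tag{6}
$$

Thus $x,y>0$ and $xy=E$. For constant $E$ and $\varphi'=\lambda(x+y)$, this solves (4) with $\nu=0$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ below $-1/2$ and $1$ above $1/2$. The *loop with levels* $E_\pm\in(0,1/8]$ is $w=W(\varphi,E)$ with

$$
E=E_-+(E_+-E_-)\psi(\sin\varphi),\qquad \varphi'=\lambda(x+y),\qquad\varphi(0)=0.
$$

Its torque $\nu$ and attitude $R$ are defined by (3) and $R(0)=I$. It spends a time $T_+$ in $\{w_2>0\}$ and then a time $T_-$ in $\{w_2<0\}$. Put $P=T_++T_-$, $M=R(P)$ and $\delta=|E_+-E_-|$.

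**Lemma 2.** Uniformly in $E_\pm$:

1. $\lambda T_\pm=\ln(1/E_\pm)+O(1)$.
2. $\int_0^P(x+y)\,ds=2\pi/\lambda$ and $\|w-\mathrm{sgn}(w_2)e_2\|\le2(x+y)$.
3. $\|\nu\|=O(\delta)$, and $\nu=0$ outside a subset of $[0,P]$ of measure $O(1)$.
4. There is a continuous function $\Theta(E_+,E_-)=P+O(1)$ such that $M=\hat M+O(\delta)$, where $\hat M$ is the rotation by $\Theta$ about $w(0)$.

Rotation averages the force across the angular momentum. What remains is the impulse $\int f\cdot w\,ds$ along it. For small levels, $w$ lingers alternately near $e_2$ and $-e_2$, and each flip adds a bounded impulse. We cancel this impulse by giving the two lingering phases either different forces or different durations.

## IV. Theoretical Analysis

We bound what steady spins can do in Sec. IV-A, construct bounded orbits in Sec. IV-B, and state the main results in Sec. IV-C. All proofs are in Sec. VII.

### A. Limits of Steady Spin

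**Proposition 1.**

(a) If $0\notin\mathcal F$, every solution with $\sigma\le\Omega$ and $\|p\|\le r$ on a half-line satisfies $r\Omega^2\ge c$. The constant $c>0$ depends only on $m$, $J$, $\kappa$ and a lower bound for $\mathrm{dist}(0,\mathcal F)$.

(b) If $\mathcal F$ meets no principal plane, there is $r_0>0$ such that every solution with convergent $\omega(t)$ has $\limsup\|p\|\ge r_0$.

### B. Bounded Orbits

For $M\in SO(3)$, let $\mathcal A(M)=\frac14\big(M+M^T+(1-\mathrm{tr}M)I\big)$. If $M$ rotates by $\vartheta$ about the unit vector $n$, then $\mathcal A(M)=\frac12(1-\cos\vartheta)nn^T$. Given a loop and a force profile, define

$$
\ell=w(0)+\big(\mathcal A(M)-\mathcal A(\hat M)\big)w(0),\qquad H=\int_0^P\ell\cdot Rf\,ds.\tag{7}
$$

The vector $\ell=w(0)+O(\delta)$ stands in for the axis of $M$, and stays continuous where that axis is undefined.

**Lemma 3.** Consider a loop with $\Theta\in\pi+2\pi\mathbb Z$, with $\delta$ sufficiently small, and with $\delta P\le1$ and $T_+-T_-=O(1)$. Let $f$ be $P$-periodic with values in $B_\kappa$. Suppose that:

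- outside a set of measure $O(1)$ in $[0,P]$, $f$ agrees with a step function having at most five steps;
- $\int_0^P|f_2-a|\,ds=O(1)$ for some $a\in[-\kappa,\kappa]$;
- $H=0$.

Then $q''=Rf$ has a solution with $\|q(s)\|\le|a|P^2/32+O(P)$ for all $s$.

**Proposition 2 (throttled tumbling).** Let $\mathcal G\subset\mathcal F_0$ be compact and convex, with parameters $\bar f$, $\gamma$ and $\rho>0$. For every $\Omega>0$, (2) has a solution with $\tau\equiv0$, $\sigma\equiv\Omega$, $f\in\mathcal G$ and

$$
m\Omega^2\|p\|\le\frac{|\bar f|}{8\lambda^2}\Big(\frac{\pi\gamma}{\rho}\Big)^2+O(\rho^{-3/2}).
$$

**Proposition 3 (pulsed tumbling).** Let $f^\circ\in\mathcal F_0$ with $|f_2^\circ|\ge1/\kappa$. For all sufficiently large $\Omega$, (2) has a solution with $\sigma\equiv\Omega$ and

$$
m\Omega^2\|p\|\le\frac{|f^\circ_2|}{8\lambda^2}(2\ln\Omega)^2+O(\ln\Omega).
$$

### C. Achievable and Optimal Accuracy

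**Theorem 1.** Let Assumption 1 hold. The constants $C$ below may depend on $m$, $J$ and $\mathcal U$.

(a) $r^*(\Omega)\le C\Omega^{-2}\ln^2\Omega$ for all large $\Omega$.

(b) If $f_2$ is not constant on $\mathcal F_0$, then $r^*(\Omega)\le C\Omega^{-2}$ for all $\Omega>0$. This order is optimal if $0\notin\mathcal F$.

(c) Suppose $(f^\circ,0)+B_{u_0}\subset\mathcal U$, and let $\chi$ be a $C^2$ reference with $m\|\ddot\chi\|\le u_1<u_0$. For every $\Omega>0$ and every initial state, some admissible control achieves $\limsup\|p-\chi\|\le C\Omega^{-2}$, with $\sigma=\Omega$ and $\tau=0$ after a finite time. Here $C$ also depends on $u_0-u_1$.

Part (c) gives the continuous-time tracking guarantee sought in [6] without the alignment hypothesis. The next theorem shows that the constants in Propositions 2 and 3 are exact.

**Theorem 2.** Fix $m$, $J$ and $\kappa$. Consider all sets $\mathcal U$ as in Sec. II for which the parameters $\bar f,\rho,\gamma$ of $\mathcal F$ satisfy $|\bar f|\ge1/\kappa$ and $\gamma\ge1/\kappa$. Put

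$$
\Lambda=\min\{2\ln\Omega,\ \pi\gamma/\rho\},
$$

with $\pi\gamma/0=\infty$. Then, uniformly as $\Lambda\to\infty$,

$$
r^*(\Omega)\ge(1-o(1))\,\frac{|\bar f|\,\Lambda^2}{8m\lambda^2\Omega^2}.\tag{8}
$$

If $\Lambda=2\ln\Omega$ or $\mathcal F=\mathcal F_0$, then $r^*(\Omega)\sim|\bar f|\Lambda^2/(8m\lambda^2\Omega^2)$.

Taking $\mathcal F$ to be a single force gives (1). The bound (8) covers all measurable inputs, with no periodicity or constant spin assumed.

## V. Examples

Both examples are analytic.

*Five stuck thrusters.* Take the 16-thruster spacecraft of [6], in the axes and with the lever arms $a,c$ used there. Let thrusters 3, 7, 11, 12 and 14 stick at $f^{\max}$. The allocation matrix gives

$$
f_x+\tau_y/c\ge0,\qquad f_y\ge0,\qquad f_z+\tau_x/a\ge0\qquad\text{on }\mathcal U.
$$

Every interior wrench with zero torque therefore has three positive force components, so [6, Asm. 1] fails. The thrusters form eight opposed pairs. Giving each pair a net thrust $f^{\max}/2$ in its positive direction produces the interior wrench $f^{\max}(2,1,1,0,0,0)$. Hence Theorem 1(c) applies.

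*Stuck force with trim.* The inertias of [6], once ordered, are $(0.2,0.25,0.3)$, so $\lambda^2=1/24$. Let $\mathcal U=\mathcal F\times\mathcal T$ with $\mathcal F=f_s(1,1,1)+[-\rho,\rho]e_2$ and $0\le\rho<f_s$. This models a stuck force, attitude couples, and a trim pair acting through the center of mass. Steady spins have an error floor by Proposition 1(b). In contrast, as $\Omega\to\infty$ and $\rho\to0$ in any manner,

$$
r^*(\Omega)\sim\frac{3f_s}{m\Omega^2}\min\Big\{2\ln\Omega,\ \pi\sqrt{2/5}\,\frac{f_s}{\rho}\Big\}^2 .
$$

## VI. Conclusions and Future Work

With three-axis torque, alignment of the residual force is not needed for arbitrarily small position error. Misalignment can rule out steady spins, but tumbling limits its asymptotic cost to a factor of order $\ln^2\Omega$, and this factor does occur.

When $f_2$ is constant on $\mathcal F_0$ and Theorem 2 does not apply, the exact order is not determined here in general. The attitude motions are feedforward, and (1) is a high-spin limit. Natural next steps are to compute the orbits at moderate spin and to use them as terminal trajectories in a robust MPC.

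## References

[1] P. Crouch, "Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models," *IEEE Trans. Autom. Control* 29 (1984), 321–331.

[2] C. M. Pong, A. Saenz-Otero and D. W. Miller, "Autonomous thruster failure recovery on underactuated spacecraft using model predictive control," *AAS Guidance and Control Conference*, 2011, 107–126.

[3] N. de Maddalena, J. Verhagen and J. Tumova, "Resilient motion planning for free-flying space robots under actuator failures," arXiv:2609.20407.

[4] Y. Yoshimura and H. Kojima, "Optimization of fault-tolerant thruster configurations for satellite control," arXiv:2609.27839.

[5] E. W. Klumpe and J. M. Longuski, "Secular solution for delta-V during spin rate change maneuvers of rigid body spacecraft," AIAA-84-2011, 1984.

[6] R. Stöckner, P. Roque, M. Charitidou and D. V. Dimarogonas, "Fault-tolerant model predictive control for spacecraft," *IEEE CDC*, 2025, 5527–5532; arXiv:2509.02527.

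[7] M. W. Mueller and R. D'Andrea, "Stability and control of a quadrocopter despite the complete loss of one, two, or three propellers," *IEEE ICRA*, 2014.

[8] M. S. Ashbaugh, C. C. Chicone and R. H. Cushman, "The twisting tennis racket," *J. Dyn. Differ. Equ.* 3 (1991), 67–85.

[9] L. Van Damme, P. Mardešić and D. Sugny, "The tennis racket effect in a three-dimensional rigid body," arXiv:1606.08237.

[10] R. Montgomery, "How much does the rigid body rotate? A Berry's phase from the 18th century," *Am. J. Phys.* 59 (1991), 394–398.

[11] P. Ashwin and I. Melbourne, "Noncompact drift for relative equilibria and relative periodic orbits," *Nonlinearity* 10 (1997), 595–616.

[12] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly* 104 (1997), 545–550.

## VII. Appendix: Proofs

We use two elementary formulas:

$$
z(s_1)-2z\big(\tfrac{s_1+s_2}2\big)+z(s_2)=\int_{s_1}^{s_2}z''(s)\min\{s-s_1,s_2-s\}\,ds,\tag{9}
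$$

$$
\int_0^\pi\frac{d\varphi}{\sqrt{\cos^2\varphi+4E}}=\ln\frac1E+O(1),\qquad0<E\le1.\tag{10}
$$

We also need a force to accompany each small torque. Given $f^\circ\in\mathcal F_0$, pick $(f^{i,\pm},\pm e_i/\kappa)\in\mathcal U$ and set

$$
g(\tau)=f^\circ+\kappa\sum_{i:\,\tau_i\ne0}|\tau_i|\,\big(f^{i,\mathrm{sgn}\,\tau_i}-f^\circ\big).
$$

Then $g$ is continuous and $g(0)=f^\circ$. By convexity, $(g(\tau),\tau)\in\mathcal U$ whenever $\|\tau\|\le\tau_0:=1/(2\kappa)$.

### Proof of Lemma 1

Take $f^\circ\neq0$ and use $f=g(\tau)$. The torque $-\tau_0J\omega/\|J\omega\|$ stops any rotation in finite time. By time reversal, every $(R,\omega)$ is reachable from some attitude at rest. Any two attitudes at rest are joined by a sufficiently slow slew. Thus the attitude subsystem is controllable, as is classical [1].

Between stopping and the final spin-up, insert three blocks. In block $i$, hold the attitude with $Rf^\circ$ pointing along $e_i$, $-e_i$, $e_i$ for the times $N\theta_{i1}$, $N(\theta_{i2}-\theta_{i1})$, $N(4-\theta_{i2})$. Join the holds by fixed slews.

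As $N\to\infty$, the final value of $(p/N^2,\dot p/N)$ converges locally uniformly in $\theta$ to a smooth map $\Psi(\theta)$. This map is obtained by omitting all slews and starting from $p=\dot p=0$. It vanishes when $(\theta_{i1},\theta_{i2})=(1,3)$ for all $i$. Its Jacobian there is block diagonal, and the columns of block $i$ are nonzero multiples of $(15-4i,1)$ and $(13-4i,1)$. The Jacobian is therefore invertible.

By Brouwer degree, the scaled final values cover a fixed ball about $0$ for all large $N$. This ball eventually contains the scaled target. ∎

### Proof of Lemma 2

On $|\sin\varphi|\le1/2$, the speed $\varphi'$ is bounded above and away from zero, and $\partial_EW$ is bounded. Since $\nu=E'\,\partial_EW$, item 3 follows. We also have $\nu\perp w$, because $\|W\|=1$.

Elsewhere $E=E_\pm$, so (10) and $1/k=1+O(E)$ give item 1. Item 2 follows from $\varphi'=\lambda(x+y)$ and $1-|w_2|\le\|xb_-+yb_+\|\le x+y$.

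For item 4, let $\hat R'=\hat R\hat\omega^\times$ with $\hat R(0)=I$ and $\hat\omega=w+Kw+\nu\times w$. Then $\|(R\hat R^T)'\|\le\|\nu\|$, so $M=\hat R(P)+O(\delta)$. Since $(\nu\times w)\times w=-\nu$, we have $\hat Rw\equiv w(0)$.

All loops lie in the closed hemisphere $(b_-+b_+)\cdot w\ge0$. Choose on it a smooth map $G(w)\in SO(3)$ with $G(w)e_1=w$. The matrix $\hat R(s)G(w(s))G(w(0))^T$ fixes $w(0)$. It is therefore a rotation about $w(0)$ by a continuous angle $\theta(s)$ with $\theta(0)=0$. Differentiation gives

$$
\theta'=\hat\omega\cdot w+O(\|w'\|)=1+O(x+y+\|\nu\|),
$$

because $\|Kw\|=O(x+y)$. Set $\Theta=\theta(P)$. It depends continuously on $E_\pm$, and equals $P+O(1)$ by items 2 and 3. Finally, $w(P)=w(0)$ gives $\hat R(P)=\hat M$. ∎

### Proof of Proposition 1

(a) Let $d=\mathrm{dist}(0,\mathcal F)$, and choose a unit vector $n$ with $n\cdot f\ge d$ on $\mathcal F$. Put $h=dj_1/(2\kappa j_2\Omega)$. Since $\|\omega\|\le j_2\Omega/j_1$, we have $R(t_1)n\cdot m\ddot p(t)\ge d/2$ on any interval $|t-t_1|\le h$ in the half-line. By (9), $4r\ge dh^2/(2m)$.

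(b) We may suppose that $p$ is bounded. Then $\dot p$ is bounded too, because $\ddot p$ is. If $\omega\to\omega_\infty$, then

$$
\tfrac{d}{dt}(m\dot p\cdot R\omega_\infty)=f\cdot\omega_\infty+o(1).
$$

Average this identity and Euler's equation. Any limit point $(f^a,\tau^a)\in\mathcal U$ of the time-averaged input satisfies $f^a\cdot\omega_\infty=0$ and $\tau^a=\omega_\infty\times J\omega_\infty$.

The unit vectors orthogonal to some element of $\mathcal F$ form a compact set that contains no eigenvector of $J$. Thus $\|n\times Jn\|\ge c'>0$ on this set, and $\|\omega_\infty\|^2\le\kappa/c'$. Now apply (a). ∎

### Proof of Lemma 3

Since $\hat M$ is a half-turn about $w(0)$, (7) reduces to $\ell=\mathcal A(M)w(0)$. Hence $n=\ell/\|\ell\|$ is the axis of $M$. For small $\delta$, the angle of $M$ is near $\pi$, so $\|(M-I)^{-1}\|\le1$ on $n^\perp$. Moreover, $R(s+P)=MR(s)$, and $Rw=n+O(\delta)$ on $[0,P]$ by (3) and Lemma 2.

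*Across the axis.* For constant $v\in B_\kappa$, (3) gives

$$
(Rv)'=n\times Rv+O(\delta+x+y)\qquad\text{on }[0,P].
$$

Integrate this over each step, using Lemma 2 and $\delta P\le1$. It follows that the projection $A(s)$ of $\int_0^sRf$ onto $n^\perp$ is $O(1)$ on $[0,P]$. Choose $v_0,q_0\in n^\perp$ with

$$
(M-I)v_0=A(P),\qquad(M-I)q_0=Pv_0+\int_0^PA\,ds.
$$

The transverse motion with initial position $q_0$ and velocity $v_0$ satisfies $q^\perp(s+P)=Mq^\perp(s)$. It is $O(P)$ on one period, and hence for all time.

*Along the axis.* The function $n\cdot Rf$ is $P$-periodic with mean zero. It therefore has a periodic second primitive $z$ with $z(0)=0$. On $[0,P]$,

$$
n\cdot Rf=\mathrm{sgn}(w_2)f_2+O(\delta+x+y).
$$

By the hypotheses, this differs by $O(1)$ in $L^1(0,P)$ from the square wave that equals $a$ on $(0,P/2)$ and $-a$ on $(P/2,P)$. The periodic second primitive $z_0$ of that wave, with $z_0(0)=0$, has maximum modulus $|a|P^2/32$. The derivative of $z-z_0$ has a zero and has variation $O(1)$ per period. Thus $|z-z_0|=O(P)$, and $q=zn+q^\perp$ is the required solution. ∎

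### Proof of Proposition 2

Let $f^x,f^y\in\mathcal G$ attain the minimum in (5). Choose the signs of $b_\pm$ so that $|b_-\cdot f^x+b_+\cdot f^y|=2\gamma$. Take $\sigma_0=\Omega$ and $E_+=E_-=E$. Then $\nu=0$ and $H=\int_0^Pf\cdot w\,ds$. The symmetries of (6) give

$$
\int_0^Px\,ds=\int_0^Py\,ds=\frac\pi\lambda,\qquad\int_0^Pw_2\,ds=0.
$$

Consequently,

$$
H=\int_0^P\big[(b_-\cdot f)x+(b_+\cdot f)y+(f_2-\bar f)w_2\big]\,ds.\tag{11}
$$

Put $\eta=\sqrt{\rho/\kappa}\le1$ and define two step profiles, indexed by $\pm$. Both use $f^x$ where $\cos\varphi<-\eta$ and $f^y$ where $\cos\varphi>\eta$. Where $|\cos\varphi|\le\eta$, they use fixed elements of $\mathcal G$ with $f_2=\bar f\pm\rho\,\mathrm{sgn}(w_2)$.

The integral of $x+y$ over $\{|\cos\varphi|\le\eta\}$ is $O(\eta)$. We have $x\le\sqrt E$ where $\cos\varphi>\eta$, and $y\le\sqrt E$ where $\cos\varphi<-\eta$. These last two phases take time $O(1/\eta)$. Also, $P\sqrt E=O(1/P)$ and $\int_0^P(1-|w_2|)\,ds=O(1)$ by Lemma 2. Substituting in (11),

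$$
H^\pm=\frac\pi\lambda(b_-\cdot f^x+b_+\cdot f^y)\pm\rho P+O(\sqrt\rho+1/P).
$$

For a large enough constant $C$, it follows that $H^-<0<H^+$ whenever

$$
P\ge P_0:=\frac{2\pi\gamma}{\lambda\rho}+\frac C{\sqrt\rho}.
$$

The angle $\Theta=P+O(1)$ is continuous in $E$ and tends to infinity as $E\to0$. We can therefore choose $E$ with $\Theta\in\pi+2\pi\mathbb Z$ and $P_0\le P\le P_0+O(1)$.

A convex combination of the two profiles now has $H=0$, takes values in $\mathcal G$, and has at most five steps. Since $\rho P=O(1)$, Lemma 3 applies with $a=\bar f$ and gives the stated bound. ∎

### Proof of Proposition 3

Take $\sigma_0=\Omega$, $E_\pm=e^{-(\xi\pm\mu)}$, $\tau=j_2\Omega^2\nu$ and $f=g(\tau)$. Suppose for now that

$$
E_\pm\le1/8,\qquad\delta P\le1,\qquad\|\tau\|\le\tau_0.\tag{12}
$$

The input is then admissible, and $f=f^\circ$ outside a set of measure $O(1)$ per period. Since $\ell\cdot Rf=w\cdot f+O(\delta)$, Lemma 2 gives $H=f_2^\circ(T_+-T_-)+O(1)$. Hence there is a constant $C$, independent of $\xi$, $\mu$ and $\Omega$, such that

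$$
|\Theta-2\xi/\lambda|\le C,\qquad|H-2f_2^\circ\mu/\lambda|\le C.\tag{13}
$$

Consider the rectangle $|\xi-\xi_0|\le\lambda C$, $|\mu|\le\lambda\kappa C$. On it, $\|\tau\|=O(\Omega^2e^{-\xi_0})$. We can thus choose $\xi_0=2\ln\Omega+O(1)$ with $2\xi_0/\lambda\in\pi+2\pi\mathbb Z$, such that (12) holds on the whole rectangle for large $\Omega$.

The Poincaré–Miranda theorem [12] states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair. By (13), it applies to $\Theta-2\xi_0/\lambda$ and $H$.

At the common zero, $T_+-T_-=O(1)$ and $P=(4/\lambda)\ln\Omega+O(1)$. Lemma 3 with $a=f_2^\circ$ finishes the proof. ∎

### Proof of Theorem 1

(a) Take $f^\circ\in\mathcal F_0$. If $f_2^\circ=0$, steady spin about $e_2$ gives a circle of radius $\|f^\circ\|/(m\Omega^2)$. Otherwise, enlarge $\kappa$ and apply Proposition 3.

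(b) Apply Proposition 2 with $\mathcal G=\mathcal F_0$. Optimality of the order is Proposition 1(a).

(c) Put $\rho=(u_0-u_1)/2$. Let $(p^*,R^*,\omega^*,f^*)$ be the motion of Proposition 2 for $\mathcal G=f^\circ+B_\rho$. Steer $(R,\omega)$ to $(R^*(0),\omega^*(0))$, restart the clock, and apply

$$
\tau=0,\qquad f=f^*+R^T(m\ddot\chi+u),\qquad\|u\|\le\rho.
$$

This input is admissible and keeps $R=R^*$. The error $e=p-p^*-\chi$ then obeys $m\ddot e=u$.

For each component of $e$, use $u=-\frac\rho4(\tanh e+\tanh\dot e)$, which respects the bound on $\|u\|$. LaSalle's principle, applied to $\frac m2\dot e^2+\frac\rho4\ln\cosh e$, gives $e\to0$. ∎

### Proof of Theorem 2

Note that $\Lambda\to\infty$ forces $\Omega\to\infty$ and $\rho\to0$. If $\Lambda=2\ln\Omega$, the matching upper bound is Proposition 3 with $2\kappa$ in place of $\kappa$, since any $f^\circ\in\mathcal F_0$ has $|f_2^\circ-\bar f|\le\rho$. If $\Lambda=\pi\gamma/\rho$ and $\mathcal F=\mathcal F_0$, it is Proposition 2. It remains to prove (8).

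Suppose that (8) fails. Then there are a fixed $\vartheta>0$ and a sequence of sets, values of $\Omega$ and solutions, with $\Lambda\to\infty$, such that on a half-line

$$
\sigma\le\Omega,\qquad m\Omega^2\|p\|\le Q:=(1-\vartheta)\frac{|\bar f|\Lambda^2}{8\lambda^2}.\tag{14}
$$

All limits below are along this sequence or a subsequence.

*Step 1: a long window of nearly free rotation.* Eventually $\mathrm{dist}(0,\mathcal F)\ge1/(2\kappa)$. By Proposition 1(a), some time $t_0$ in the half-line has $\sigma_0:=\sigma(t_0)\ge c\,\Omega/\ln\Omega$. Scale with this $t_0$ and $\sigma_0$, and put

$$
\epsilon=\frac{\kappa}{j_2\sigma_0^2},\qquad L=\ln\frac1\epsilon\sim2\ln\Omega,\qquad S=L^3,\qquad z=R(0)w(0)\cdot q.
$$

Then $\|w(0)\|=1$, $\|\nu\|\le\epsilon$, $|z|\le Q=O(L^2)$ and $|z''|\le\kappa$. Taylor's formula with step $L$ gives $z'=O(L)$. With $E_0=x(0)y(0)$, equations (3) and (4) give, on $[0,S]$,

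$$
z''=f\cdot w+O(\epsilon S),\qquad\|w\|=1+O(\epsilon S),\qquad xy=E_0+O(\epsilon S).\tag{15}
$$

*Step 2: the motion is close to the separatrix.* We claim that $\bar E:=|E_0|+\epsilon S^2$ satisfies

$$
\ln(1/\bar E)\ge(1-o(1))\Lambda.\tag{16}
$$

This is clear if $|E_0|\le\epsilon S^2$, so suppose $|E_0|>\epsilon S^2$. Then $xy\sim E_0$ uniformly on $[0,S]$. After changing the signs of $b_\pm$, we may assume that $x,y>0$ there. Both are bounded, so both are at least $c\,\epsilon S^2$.

Put $\zeta=(y-x)+iw_2$ and $\tilde\zeta=(x+y)+iw_2$. From (4),

$$
(\ln x)'=\lambda w_2+O(S^{-2}),\qquad\zeta'=i\lambda(x+y)\zeta+O(\epsilon),\qquad\tilde\zeta'=i\lambda(y-x)\tilde\zeta+O(\epsilon).
$$

The first relation gives $\int_0^Sw_2\,ds=O(L)$. Since $\mathrm{Re}\,\tilde\zeta>0$ and $|\tilde\zeta|\ge\|w\|$, the third gives $\int_0^S(y-x)\,ds=O(1)$.

By (5), $|b_-\cdot f+b_+\cdot\tilde f|\ge2\gamma$ on the connected set $\mathcal F\times\mathcal F$. The sum therefore has constant sign. We take it to be positive, since otherwise the same argument applies to $-f$ and $-z$. With $a_\pm=\min_{\mathcal F}b_\pm\cdot f$, we have $a_-+a_+\ge2\gamma$, and thus

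$$
f\cdot w\ge\gamma(x+y)+\tfrac12(a_+-a_-)(y-x)+\bar fw_2-\rho\|w\|.
$$

Let $X$ be the mean of $x+y$ on $[0,S]$. Averaging, and using (15) and $z'=O(L)$, we obtain

$$
\gamma X\le(1+o(1))\rho+O(L^{-2}).\tag{17}
$$

Since $x+y\ge2\sqrt{xy}$, this forces $E_0\to0$. Hence $|\zeta|^2=\|w\|^2-2(1+c_0)xy\to1$. A continuous argument $\varphi$ of $\zeta$ then satisfies, uniformly,

$$
\varphi'\sim\lambda(x+y)\sim\lambda\sqrt{\cos^2\varphi+4E_0}.
$$

By (10), each advance of $\varphi$ by $\pi$ takes time $(1+o(1))\ln(1/E_0)/\lambda$, which is $O(L)=o(S)$. Therefore $X\sim\pi/\ln(1/E_0)$.

Because $\ln(1/E_0)\le L$, the last term of (17) is $o(\gamma X)$. It follows that $\rho>0$ and $\ln(1/E_0)\ge(1-o(1))\pi\gamma/\rho$. As $\bar E\le2E_0$, this proves (16).

*Step 3: flips are short and far apart.* We now have $|xy|\le\bar E\to0$ on $[0,S]$. Hence $x^2+y^2$ and $|y^2-x^2|$ both equal $1-w_2^2+o(1)$.

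Fix a small $\eta>0$. By (4), on each component of $\{|w_2|<1-\eta\}$ the function $w_2$ is monotone, with $|w_2'|\ge\lambda\eta/2$. Such a component has length at most $4/(\lambda\eta)$. It contains a zero of $w_2$ unless it meets an end of the window. So on any interval without interior zeros of $w_2$, we have $|w_2|\ge1-\eta$ except within $4/(\lambda\eta)$ of the endpoints.

The zeros of $w_2$ are alternately upward and downward crossings. At an upward crossing, $|y|\sim1$ and $|x|\le2\bar E$. At a downward crossing, $|x|\sim1$ and $|y|\le2\bar E$. Between consecutive zeros, one of $|x|,|y|$ must therefore grow from at most $2\bar E$ to at least $1/2$.

By (4), $|x'|\le(1+o(1))\lambda|x|+O(\epsilon)$, and the same holds for $y$. Grönwall's inequality, $\epsilon\le\bar E$ and (16) show that consecutive zeros are eventually at least

$$
T:=(1-\eta)\Lambda/\lambda
$$

apart.

*Step 4: the excursion.* Let $[s_1,s_2]\subset[0,S]$ have length $d\ge T$ and no interior zero of $w_2$. Let $\varsigma$ be the sign of $\bar fw_2$ on it. Where $|w_2|\ge1-\eta$, (15) and $\rho\to0$ give $\varsigma z''\ge|\bar f|-O(\sqrt\eta)$. The remaining end pieces have bounded length, while $T\to\infty$. By (9), eventually

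$$
\varsigma\Big[z(s_1)-2z\big(\tfrac{s_1+s_2}2\big)+z(s_2)\Big]\ge\big(|\bar f|-O(\sqrt\eta)\big)\frac{d^2}4.\tag{18}
$$

If some such interval has length $2T$, then $4Q\ge(|\bar f|-O(\sqrt\eta))T^2$.

Otherwise, since $S/T\to\infty$, the window contains $N\to\infty$ consecutive intervals between zeros. Their signs alternate, so the terms at shared endpoints cancel when (18) is summed. This leaves

$$
(2N+2)Q\ge N\big(|\bar f|-O(\sqrt\eta)\big)\frac{T^2}4.
$$

In both cases, eventually

$$
Q\ge\big(1-O(\sqrt\eta)\big)\frac{|\bar f|\Lambda^2}{8\lambda^2}.
$$

For small $\eta$, this contradicts (14). ∎
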